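\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\brank}{\underline{\mathrm{R}}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\otimes}
\newcommand{\srho}{\rho_{\mathrm{strong}}}

\title{Local rank and uniqueness barriers for a 48-term\\
matrix-multiplication decomposition, without enumeration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
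\maketitle

\begin{abstract}
Agarwal proved by exhaustive computation that the $48$-term Li--Wang--Hu
decomposition $D(2)$ of $4\times4$ matrix multiplication has, over $\bbC$, rank
radius at least $12$, strong radius exactly $11$, and border radius at least
$8$. We give a proof that can be checked by hand. We write down a family of
decompositions $D_s$ on the four-dimensional cube and prove the three bounds
for every $s\ne0$. The geometry of the cube replaces the subset scans. The
equality case of the Lovitz--Petrov splitting inequality replaces the
uniqueness certificates, and Strassen's equations do the rest. We identify
$D(2)$ with a member of the family from four elementary properties of its
factor matrices, which we quote from the literature.
\end{abstract}

\section{Introduction and results}

Why is the $48$-term algorithm for $4\times4$ matrix multiplication so hard to
modify locally? Let $D$ be a decomposition of a complex tensor into product
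tensors, and write $T_S$ for the sum of a subfamily $S$. Call $S$ \emph{rigid}
if it is the only decomposition of $T_S$ with at most $|S|$ terms. The
\emph{strong radius} $\srho(D)$ is the largest $n$ such that all subfamilies of
size at most $n$ are rigid. The \emph{rank radius} $\rho(D)$ and the
\emph{border radius} $\bar\rho(D)$ are defined likewise by the conditions
$\rank T_S=|S|$ and $\brank(T_S)=|S|$.

Dumas, Pernet and Sedoglavic \cite{DPS} found a rational form of the $48$-term
decomposition of \cite{AE}. Li, Wang and Hu \cite{LWH} placed it on a curve
$D(t)$. The radii were introduced by Agarwal \cite{Ag}, whose main theorem is
the case $D=D(2)$ of the following.

\begin{theorem}\label{thm:main}
Let $D$ be one of the decompositions $D_s$, $s\in\bbC^\times$, of
Section~\ref{sec:family}, or let $D=D(2)$. Over $\bbC$,
\[
 \rho(D)\ge12,\qquad \srho(D)=11,\qquad \bar\rho(D)\ge8 .
\]
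\end{theorem}

The proof for $D_s$ is self-contained. Section~\ref{sec:ident} shows that
$D(2)$ is some $D_s$ in other coordinates. For that purpose only, we quote four
descriptive facts about its factor matrices, such as the dimensions spanned by
a few named groups of them. No rank or uniqueness result of \cite{Ag} is used.

The argument of \cite{Ag} is the only earlier proof we know. It scans more than
$8\cdot10^9$ subsets and certifies the survivors individually.
Table~\ref{tab:map} shows what replaces each computation. We keep its outline:
separate a sixteen-term core with four blocks, bound factor spans by passing to
the quotient by the core, discard terms isolated in two quotients, and apply
the splitting theorem of Lovitz and Petrov \cite{LP}.

There are two new ingredients. The first is a closed form in which the other
$32$ terms are the edges of a cube. The second is Theorem~\ref{thm:equality},
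on equality in the splitting inequality. Its closest relatives are the
analogues of Kneser's and Vosper's theorems for products of codes, due to
Mirandola and Z\'emor \cite{MZ}. Their Vosper theorem assumes that the vectors
are in general position, whereas general position is our conclusion. We do not
revisit the generic statements of \cite{Ag} or its comparison of uniqueness
criteria.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}ll@{}}
\toprule
Computation in \cite{Ag} & Replacement\\
\midrule
factor-span scans through size twelve & Section~\ref{sec:spans}\\
$688$ uniqueness certificates & Theorems~\ref{thm:equality} and \ref{thm:eleven}\\
$1836$ minors and four completions at size twelve & Theorem~\ref{thm:twelve}\\
$154\,936$ border certificates at size eight & Lemma~\ref{lem:loss}\\
coordinate check of a twelve-term replacement & Proposition~\ref{prop:sharp}\\
\bottomrule
\end{tabular}
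\caption{Correspondence between the two proofs.}\label{tab:map}
\end{table}

\section{Splitting and flattening}\label{sec:tools}

Product tensors $a\ot b\ot c\in A\ot B\ot C$ are always nonzero. For a finite
family $S$ of them, let $A(S),B(S),C(S)$ be the factor spans and
$d_A(S),d_B(S),d_C(S)$ their dimensions. Put
\[
 d=d_A+d_B+d_C,\qquad \nu_m(S)=|S|-d_m(S),\qquad \sigma(S)=d(S)-2|S| .
\]
We call $\nu_m$ the \emph{nullity} in mode $m$, so that
$\sigma=|S|-\sum_m\nu_m$. A \emph{circuit} in a mode is a minimal subfamily
with dependent factors. The family is \emph{uniform} in mode $m$ if any $d_m$
of its factors are independent.

\begin{definition}
A nonempty family $E$ is \emph{primitive} if $T_E=0$ and no nonempty proper
subfamily sums to zero. Its \emph{excess} is $\gamma(E)=|E|+1-d(E)$. A
\emph{node} is a partition $E=U\sqcup V$ with $|U|,|V|\ge2$ such that $T_U$ has
rank one.
\end{definition}

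The inequality $\gamma\ge0$ is due to Lovitz and Petrov \cite[Thm.~4]{LP}. We
prove it in a form that keeps track of equality.

\begin{lemma}[Projection]\label{lem:proj}
Let $E$ be primitive, let $0\ne c\in C(E)$, and let $F$ consist of the terms
with third factor parallel to $c$. Partition $E\setminus F$ into
$U_1,\dots,U_k$ whose reductions $\bar U_j$ modulo $c$ are primitive, and write
$T_{U_j}=\mu_j\ot c$. Then
\[
 \gamma(E)\ge\sum_j\bigl(\gamma(\bar U_j)+\rank\mu_j-1\bigr).
\]
In particular $\gamma(E)\ge0$.
\end{lemma}

\begin{proof}
The matrices $\mu_j\in A(U_j)\ot B(U_j)$ and the $|F|$ rank-one matrices coming
from $F$ sum to zero. Sylvester's inequality, applied to their block-diagonal
sum, gives
\[
 \sum_j\rank\mu_j+|F|\le\sum_j\bigl(d_A(U_j)+d_B(U_j)\bigr)+2|F|-d_A(E)-d_B(E).
\]
Substitute $d_A(U_j)+d_B(U_j)=|U_j|+1-\gamma(\bar U_j)-d_C(\bar U_j)$ and use
$\sum_jd_C(\bar U_j)\ge d_C(E)-1$. This proves the inequality. If $c$ is a
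factor of $E$, each $U_j$ is proper, so $\mu_j\ne0$. Induction on $|E|$ gives
$\gamma(E)\ge0$.
\end{proof}

\begin{lemma}[Cutting at a node]\label{lem:cut}
Let $E$ be primitive of excess zero, with a node $U\sqcup V$. Then
$V\cup\{T_U\}$ is primitive of excess zero. In each mode the spans of $U$ and
$V$ meet in the line spanned by the factor of $T_U$.
\end{lemma}

\begin{proof}
Both $V\cup\{T_U\}$ and $U\cup\{T_V\}$ are primitive. The factors of $T_U=-T_V$
lie in the three intersections, so $d(U)+d(V)\ge d(E)+3=|E|+4$. The two
excesses are nonnegative and sum to $|E|+4-d(U)-d(V)$. Equality therefore holds
throughout.
\end{proof}

\begin{theorem}[Equality case]\label{thm:equality}
Let $E$ be primitive of excess zero, with no node and with $d_m(E)\ge2$ in all
three modes. Then $E$ is uniform in all three modes.
\end{theorem}

\begin{proof}
We first show:
\begin{itemize}
\item[$(*)$] if $E=U\sqcup V$ with $|U|,|V|\ge2$, then in every mode the spans
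of $U$ and $V$ meet in dimension at least two.
\end{itemize}
The intersections are nonzero because $T_U=-T_V\ne0$. Suppose
$C(U)\cap C(V)=\bbC c$. Both $U$ and $V$ sum to zero modulo $c$, so in
Lemma~\ref{lem:proj} we may take each $U_j$ inside $U$ or inside $V$. We have
$k\ge1$ since $d_C\ge2$, and every $\mu_j$ is nonzero. Hence $\rank\mu_1=1$ and
$U_1$ is one side of a node. This proves $(*)$. As $|E|=d(E)-1\ge5$, it follows
that no two factors in a mode are parallel.

Now suppose $d_C\ge3$, and apply Lemma~\ref{lem:proj} to the factor $c_i$ of a
term $i$. Then $F=\{i\}$ and each $\mu_j$ has rank one. Since there is no node,
$k=1$. Thus the reduction $\bar E$ of $E\setminus\{i\}$ is primitive of excess
zero, and its dimensions must be $d_A,d_B,d_C-1$.

It has no node either. For a node $U\sqcup V$ of $\bar E$,
Lemma~\ref{lem:cut} shows that $A(U)\cap A(V)$ and $B(U)\cap B(V)$ are lines.
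Reducing $T_E=0$ modulo $A(U)$ and $B(V)$ gives $a_i\in A(U)$ or $b_i\in B(V)$.
Adding $i$ to the corresponding side contradicts $(*)$.

So $\bar E$ again satisfies the hypotheses. If at most $d_C$ third factors were
dependent, reducing successively modulo members of that set would produce two
parallel factors in such a family. This is impossible, and the other modes are
symmetric.
\end{proof}

Our second tool is Strassen's bound \cite{St}, in its Koszul form \cite{LO}.
Distinguish the mode $A$. Let $R\subseteq\bbC^S$ be the space of linear
relations among the $b_i$, and let $\kappa_i\in R^*$ be the $i$th coordinate.
The \emph{loss} in mode $B$ is
\[
 L_B=3\dim R-\max_{\pi:A\to\bbC^3}\dim\spn\{\pi a_i\ot\kappa_i:i\in S\}.
\]
Define $L_C$ likewise. A generic linear map $\pi$ attains both maxima.

\begin{lemma}[Koszul bound]\label{lem:koszul}
If $L_B+L_C\le1$, then $\brank(T_S)=|S|$.
\end{lemma}

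\begin{proof}
Take $\pi$ generic and consider the map $\bbC^3\ot B^*\to\Lambda^2\bbC^3\ot C$,
$v\ot\beta\mapsto\sum_i\beta(b_i)(\pi a_i\wedge v)\ot c_i$. It depends linearly
on $T_S$, and a product tensor contributes rank at most two. So its rank is at
most $2\brank(T_S)$.

The map factors through $\bigoplus_i\pi a_i\wedge\bbC^3$, of dimension $2|S|$.
The kernel of the second factor consists of the $(\omega_i)$ with
$\sum\omega_i\ot c_i=0$ and $\omega_i\wedge\pi a_i=0$. As
$\Lambda^2\bbC^3\cong(\bbC^3)^*$, it has dimension $L_C$. Dually, the first
factor has cokernel of dimension $L_B$. The rank is thus at least $2|S|-1$.
\end{proof}

\section{The 48-multiplication family on the cube}\label{sec:family}

Consider the cube with vertices $\{\pm1\}^4$. Its even vertices $p$, those with
coordinate product $1$, are the \emph{$C$-points}. Its odd vertices $q$ are the
\emph{$B$-points}. An edge $pq$ in direction $k$ has \emph{class}
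$\alpha=(k,p_k)$, and the eight classes are the \emph{$A$-points}. The $32$
triples $\ell=(\alpha,q,p)$ are the \emph{lines}. Each point is on four lines.

The class $(k,\eps)$ is collinear with $p$ exactly when $p_k=\eps$, and with
$q$ exactly when $q_k=-\eps$. Hence three pairwise collinear points form a
line: \emph{there are no triangles}.

Represent $(k,\eps),q,p$ by the vectors $-\eps e_k,-q/2,p/2$. These form a root
system $D_4$, and the lines are its zero-sum triples. By triality the three
kinds of points play the same role. For each mode $m$, the lines are therefore
the edges of a cube whose classes are the $m$-points. We call it the
\emph{$m$-cube}.

Attach vectors of $\bbC^4$ to the points as follows, where
$o_i=(1,1,1,1)-2e_i$.
\[
\begin{array}{cc@{\qquad}cc@{\qquad}ccc}
\toprule
p&u_p&q&v_q&\alpha&y_\alpha&z_\alpha\\
\midrule
{+}{+}{+}{+}&(1,1,1,1)&{+}{-}{-}{-}&e_1&(1,+)&e_3-e_4&e_1+e_2\\
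{+}{+}{-}{-}&(1,1,-1,-1)&{+}{-}{+}{+}&e_2&(1,-)&e_1-e_2&e_1-e_2\\
{-}{-}{+}{+}&(1,-1,1,-1)&{-}{+}{-}{-}&e_3&(2,+)&e_1+e_2&e_3+e_4\\
{-}{-}{-}{-}&(1,-1,-1,1)&{-}{+}{+}{+}&e_4&(2,-)&e_3+e_4&e_3-e_4\\
{-}{+}{+}{-}&o_1&{+}{+}{+}{-}&o_1&(3,+)&e_1+e_3&e_2+e_4\\
{-}{+}{-}{+}&o_2&{+}{+}{-}{+}&o_2&(3,-)&e_2+e_4&e_2-e_4\\
{+}{-}{+}{-}&o_3&{-}{-}{+}{-}&o_3&(4,+)&e_1-e_3&e_1+e_3\\
{+}{-}{-}{+}&o_4&{-}{-}{-}{+}&o_4&(4,-)&e_2-e_4&e_1-e_3\\
\bottomrule
\end{array}
\]
The \emph{row} of a line is the sign $p_1p_2$, its \emph{column} is $q_3q_4$,
and its \emph{block} is the pair of these signs. The blocks $(+,+),(-,-)$ use
directions $1,2$. The other two use directions $3,4$.

Fix $s\ne0$ and a basis $f_1,\dots,f_4$ of $\bbC^4$, with dual basis $f_i^*$.
Put
\[
r_p=\begin{cases}-p_3f_1+p_1f_2+f_3&(p_1p_2=1)\\ p_1f_1+sp_3f_2+f_4&(p_1p_2=-1)\end{cases}
\qquad
r'_q=\begin{cases}f_1^*-q_3f_3^*+q_1f_4^*&(q_3q_4=1)\\ f_2^*+q_1f_3^*+sq_3f_4^*&(q_3q_4=-1).\end{cases}
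\]
Inspection shows that
\begin{equation}\label{eq:pattern}
\ip{u_p}{z_\alpha},\ \ip{v_q}{y_\alpha},\ \ip{r_p}{r'_q}
\quad\text{are nonzero exactly for collinear points.}
\end{equation}
A line $\ell=(\alpha,q,p)$ gives the term $a_\ell\ot b_\ell\ot c_\ell$, where
\[
a_\ell=\frac{u_p\ot v_q}{\ip{u_p}{z_\alpha}\ip{v_q}{y_\alpha}\ip{r_p}{r'_q}},
\qquad b_\ell=y_\alpha\ot r_p,\qquad c_\ell=z_\alpha\ot r'_q .
\]

The \emph{point functionals} on $A,B,C$ are $z_\alpha\ot y_\alpha$,
$v_q\ot r'_q$ and $u_p\ot r_p$. By \eqref{eq:pattern}, each is nonzero exactly
on the factors of the lines through its point. Their common kernels
$A_X,B_X,C_X$ have dimension eight. The $v_q$ of a column form an orthogonal
basis, as do the $u_p$ of a row. So $B_X$ is complementary to
$B'=\bbC^4\ot\spn(f_1,f_2)$, and $C_X$ to $C'=\bbC^4\ot\spn(f_3^*,f_4^*)$.

Each $A$-point has two lines in each of two opposite blocks. Call such a pair
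\emph{partners}. Partners in direction $1$ or $2$ differ by negating
coordinates $3,4$, and vice versa. The \emph{core} $X$ is the set of the
sixteen partner pairs $x=\{\ell,\ell'\}$, and we say that $\ell,\ell'$ lie
\emph{over} $x$. The term of $x$ is $-a_x\ot b_x\ot c_x$, where
\[
a_x=a_\ell+a_{\ell'},\qquad
b_x\in B_X,\ \ b_x\equiv b_\ell\ (\mathrm{mod}\ B'),\qquad
c_x\in C_X,\ \ c_x\equiv c_\ell\ (\mathrm{mod}\ C').
\]
Thus $b_x$ corresponds to $y_\alpha\ot f_3$ or $y_\alpha\ot f_4$ according to
its row, and $c_x$ to $z_\alpha\ot f_1^*$ or $z_\alpha\ot f_2^*$ according to
its column. Partners have opposite values of $\ip{r_p}{r'_q}$, so $a_x\in A_X$.

Let $D_s$ consist of these $32+16$ terms. The pattern of products followed by
corrections resembles Winograd's inner-product scheme \cite{Wi}. We recall that
Rosowski has related the $48$-term algorithm to that scheme, although we have
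no reference to give.

\begin{proposition}\label{prop:identity}
The terms of $D_s$ sum to the matrix multiplication tensor
$M=\sum_{i,j,k}(e_i\ot e_j)\ot(e_j\ot f_k)\ot(e_i\ot f_k^*)$.
\end{proposition}

\begin{proof}
By \eqref{eq:pattern} and the absence of triangles, the vectors $u_p$ and
$z_\alpha/\ip{u_p}{z_\alpha}$ on the four lines through $q$ are dual bases. So
$M$ and $T_{D_s}$ have the same contraction with $v_q\ot r'_q$. The same holds
for $u_p\ot r_p$. Their difference thus lies in $A\ot B_X\ot C_X$, and it
suffices to compare them modulo $B'$ and $C'$. There $M$ vanishes, and each
core term cancels the two terms over it.
\end{proof}

\subsection{Structure}

A \emph{pair} will mean two core elements of one block. It is an
\emph{$A$-pair} if they have the same direction. Otherwise their classes are
$(k,\eps),(l,\eps')$. If $\eps\eps'$ is the sign of the row, the two elements
have the same $C$-points and form a \emph{$C$-pair}. If not, they have the same
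$B$-points and form a \emph{$B$-pair}. In mode $B$, the \emph{diagonals} of a
pair are the vectors $b_x\pm b_{x'}$, up to scale.

Every statement about mode $B$ below has a mirror image for mode $C$, with rows
and columns exchanged. We use both versions.

\begin{lemma}[The core]\label{lem:core}
\leavevmode
\begin{itemize}
\item[(a)] In mode $A$, every row and column of $X$ is a basis of $A_X$. The
core is partitioned into circuits $Z_1,\dots,Z_4$, each made of two $A$-pairs
in opposite blocks. Any two have independent spans. For each $k$, some
functional is nonzero on $a_x$ exactly when $x\in Z_k$.
\item[(b)] In mode $B$, the rows span complementary four-spaces. Within a row,
each block is a basis, any three vectors are independent, and any five span.
There are twelve dependent quadruples, each with a pair from each block. Four
consist of two $A$-pairs, and eight of a $B$-pair and a $C$-pair. Each kind is
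closed under complementation in the row.
\item[(c)] Each diagonal belongs to exactly one pair in each block of its row,
and these two pairs form a circuit. The span of two core vectors contains a
diagonal only if they form a pair with that diagonal. The span of three vectors
of a row contains three diagonals if they meet both blocks. Otherwise it
contains just the six diagonals of their pairs.
\end{itemize}
\end{lemma}

\begin{proof}
The sixteen $a_\ell$ of a row form a basis of $A$, with dual basis proportional
to the $u_p\ot y_\alpha$. For a column use the $z_\alpha\ot v_q$. This gives
the first assertion.

In column $+$, write $4a_x=w_k+\eps\eta_k$ for the element of class $(k,\eps)$.
The $w_k,\eta_k$ are a basis of $A_X$. In column $-$ the table gives
\begin{equation}\label{eq:A}
\begin{aligned}
(1,\eps):\quad 4s\,a_x&=-w_2-w_3-w_4+\eps\eta_2,&\qquad
(3,\eps):\quad 4a_x&=w_4+w_1+w_2+\eps\eta_4,\\
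(2,\eps):\quad 4s\,a_x&=-w_1+w_3-w_4+\eps\eta_1,&
(4,\eps):\quad 4a_x&=w_3-w_1+w_2+\eps\eta_3.
\end{aligned}
\end{equation}
Let $Z_k$ consist of the elements involving $\eta_k$. Its span is $\bbC\eta_k$
plus a plane. The four planes are $\spn(w_1,w_3-w_4)$, $\spn(w_2,w_3+w_4)$,
$\spn(w_3,w_1-w_2)$ and $\spn(w_4,w_1+w_2)$. They are pairwise independent,
which proves (a).

A row in mode $B$ is a copy of the eight $y_\alpha$. These are two orthogonal
bases with all mutual inner products $\pm1$. Take either block as the
coordinate basis $E_1,\dots,E_4$. Up to signs, the other is
\[
\tfrac12(1,1,1,1),\quad\tfrac12(1,1,-1,-1),\quad
\tfrac12(1,-1,1,-1),\quad\tfrac12(1,-1,-1,1).
\]
The diagonals of either block are the $E_i\pm E_j$, and the dependent
quadruples span the twelve hyperplanes $(E_i\pm E_j)^\perp$. This gives (b) and
(c), apart from the kinds of the pairs. The classes collinear with $q$ are
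dependent by \eqref{eq:pattern}, since $v_{-q}$ annihilates them. These eight
quadruples each consist of a $B$-pair and a $C$-pair, and use every such pair
twice. Each pair lies in two quadruples, so the other four consist of
$A$-pairs.
\end{proof}

An \emph{$m$-corner} is a pair of lines through an $m$-point. It is
\emph{straight} if they lie in one block, and \emph{bent} otherwise. Its
\emph{vector} is the combination of their mode-$m$ factors that lies in the
span of the core. This is unique up to scale. A bent $A$-corner is a
\emph{link}.

\begin{lemma}[Corners]\label{lem:corner}
\leavevmode
\begin{itemize}
\item[(a)] The vector of a bent $B$-corner over $x,x'$ has nonzero multiples of
$b_x$ and $b_{x'}$ as its components in the two rows. The vector of a straight
$B$-corner is a diagonal of the $B$-pair under it.
\item[(b)] A straight $A$-corner has vector $a_x$. In the basis given by any
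row or column, the vector of a link at $\alpha$ involves exactly one element of
each $Z_k$. One of these four has class $\alpha$.
\item[(c)] Let $J\subseteq X$, and let a line over $x\notin J$ be in a
$B$-corner with vector in $B(J)$. Then $J$ meets the other block in the row of
$x$. If $J$ has at most two elements in that row, they form a $C$-pair in that
other block, and the corner is straight.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $(\beta_q)$ be the basis of $B'$ dual to the point functionals. Then
$b_\ell=b_x+\ip{v_q}{y_\alpha}\ip{r_p}{r'_q}\beta_q$. The coefficient is
nonzero, and constant up to sign on each block.

(b) A link has one line $\ell$ in the given row and one line $(\alpha,q,p)$
outside it. Expand the factor of the latter using the dual basis
$u_{p'}\ot y_{\alpha'}$. Since $\ip{u_p}{u_{p'}}\ne0$, it involves exactly the
lines whose class is collinear with $q$. These lie over one core element in each
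direction. Subtracting a multiple of $a_\ell$ leaves the coefficient of its
partner unchanged. Columns are symmetric.

(c) The component of the vector in the row of $x$ is a multiple of $b_x$ or a
diagonal of the $B$-pair containing $x$. It is not spanned by the rest of the
block of $x$. Now use Lemma~\ref{lem:core}(b),(c).
\end{proof}

\section{Factor-span bounds}\label{sec:spans}

\subsection{Core supports}

Suppose $J\subseteq X$ meets the $Z_k$ in $n_1\ge\dots\ge n_4$ elements.
Lemma~\ref{lem:core}(a) gives
\begin{equation}\label{eq:rankA}
d_A(J)\ge\min(n_1,3)+\min(n_2,3)+\min(n_3,1)+\min(n_4,1).
\end{equation}
Hence a set of at most five core elements is dependent in $A$ only if it
contains a $Z_k$. Also $\nu_A\le1$ for $|J|\le7$, and $d_A\ge7$ for $|J|\ge9$.
For $|J|\ge11$ we have $d_A=8$ unless $J$ misses some $Z_k$.

\begin{proposition}\label{prop:coresupports}
Let $J\subseteq X$ and $j=|J|$.
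\begin{itemize}
\item[(a)] $\sigma(J)\ge3$ for $3\le j\le6$, and $\sigma(J)\ge2$ for $2\le j\le9$.
\item[(b)] For $j=10,11$ we have $\sigma(J)\ge1$. Equality forces all three
nullities to be at least three.
\item[(c)] For $j=12$ we have $\sigma(J)\ge0$, unless $J=X\setminus Z_k$, or
$J$ is a full row or column together with a dependent quadruple of the other
one.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Sets of at most three are independent in every mode. A set inside a row is
independent in $A$ and $C$, which settles such sets; columns are symmetric. For
the other sets with $j\le6$, every nullity is at most one. If $j=4$, they are
independent in $B$ and $C$. If $j=5$, dependence in $A$ forces independence in
$B$ and $C$.

Let $7\le j\le9$. If a row contains $i\ge7$ elements, then
$d\ge2i+4+(j-i)\ge2j+2$, and likewise for a column. Otherwise all nullities are
at most two, with $\nu_A\le1$ when $j=7$.

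(b),(c) If $j=10$ and $J$ contains a row or column, then $d=22$. In every other
case each $d_m$ is $7$ or $8$. For $j\ge11$, we have $d_B=7$ only if $J$ meets
one row in three elements or in a dependent quadruple. Then the other row meets
every $Z_k$, and each column contains a block or five elements of $J$. So
$d_A=d_C=8$. Thus at most one $d_m$ equals $7$, and for $j=12$ this happens
only in the listed cases.
\end{proof}

\subsection{Sets of lines}

For a set $K$ of lines, let $P_m(K)$ be the number of $m$-points on them, and
put $P=P_A+P_B+P_C$. A line of $K$ is \emph{loose} if it is in corners of $K$
in at most one mode.

In the $m$-cube, with coordinates $\xi_i$, take three classes of distinct
directions, say $(1,+),(2,+),(3,+)$. In the facet $\xi_4=1$ they form two
three-edge stars, centred at ${+}{+}{+}{+}$ and ${-}{-}{-}{+}$. We call these
six lines a \emph{double claw}. In the facet $\xi_4=-1$ they form a
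\emph{hexagon}. Replacing one class by its opposite exchanges the two facets.
Any other union of $i\le3$ classes consists of disjoint paths with at most $i$
edges. A hexagon has three points of each kind, so it is a hexagon in every
mode.

\begin{lemma}[Dependent lines]\label{lem:lines}
In any mode:
\begin{itemize}
\item[(a)] a linear relation involving at most seven lines is supported on a
double claw;
\item[(b)] any nine lines have nullity at most one;
\item[(c)] a set of at most eight lines containing a double claw of this mode
is independent in the other two modes.
\end{itemize}
\end{lemma}

\begin{proof}
By the point functionals, no relation uses exactly one line of a class. In each
mode, \eqref{eq:pattern} also supplies mixed functionals, namely
$z_\alpha\ot y_{\alpha'}$, $v_q\ot r'_{q'}$ or $u_p\ot r_{p'}$. For classes
$(k,\eps),(l,\eps')$ with $k\ne l$, such a functional is nonzero on two lines
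of each of these classes and on the square $\{\xi_k=\eps,\ \xi_l=-\eps'\}$. It
vanishes on all other lines. This gives the \emph{square rule}: a relation
avoiding both classes cannot use exactly one edge of that square.

Suppose a relation lies in the classes $(1,+),(2,+),(3,+)$. The squares with
$\xi_2\ne\xi_3$ exclude the hexagon edges in direction $1$, and the other
directions are alike. So the relation lies in the double claw. It uses all
three classes, since otherwise we could reverse the unused class and place it
in the opposite facet. It therefore uses all six lines.

The only other possibility with at most three classes is a relation inside
$(1,+),(1,-),(2,+)$, say, that uses direction $1$. The rule applies to all
squares in directions $1,3$ and $1,4$. So the four edges in direction $1$ with
a given $\xi_2$ are used together. They lie in four different squares in
directions $1,2$, each of which must contain a second edge of the relation. At
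least eight lines are used. This proves (a).

For (b), suppose a two-dimensional space of relations has support $W$ with
$|W|\le9$. If $W$ is a double claw, eliminating a line contradicts (a). In the
second three-class case, eliminating an edge in direction $1$ removes four
lines, which also contradicts (a). So $W$ has four classes, three of them with
two lines. Eliminating either of two such classes leaves a double claw. These
two double claws share both lines of a third class, hence their facet, and they
share the fourth class. But the facet and two classes determine a double claw,
a contradiction.

For (c), let the double claw belong to mode $A$, and consider a relation in
mode $B$. The double claw has three $B$-points that are leaves, and there are
at most two further lines. So the relation omits a line and is supported on a
double claw of mode $B$. This needs three repeated $B$-points, so both further
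lines pass through leaves. They are then outside the three original classes,
whose other lines lie in the opposite facet. Thus no $A$-point is on three
lines, although a double claw of mode $B$ has such a point. By triality this
covers all modes.
\end{proof}

\begin{lemma}[Counting points]\label{lem:points}
If $K$ has no loose line and is not a hexagon, then $P(K)\ge8,9,11,12$ for
$|K|=4,5,6,7$ respectively. If eight lines are dependent in a mode with
$P_m\le3$, then $P\ge14$.
\end{lemma}

\begin{proof}
In the first assertion we may also assume some $P_m\le3$. A seventh line in the
classes of a hexagon would be loose. In the second assertion, a hexagon would
have to be accompanied by the whole double claw. So $K$ is a forest in the
$m$-cube, and $P=P_m+|K|+c$, where $c$ counts its components.

If $P_m\le2$, use $c\ge|K|/P_m$. If $P_m=3$, components have at most five
edges, so $c\ge2$ for $|K|\ge6$. Eight dependent lines have components with at
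most three edges, so $c\ge3$.
\end{proof}

\subsection{Mixed supports}

Let $S=J\sqcup K$, with $J\subseteq X$ and $K$ a set of lines. Let $W_m$ be
spanned by the mode-$m$ factors of $J$ and the vectors of the $m$-corners of
$K$. Then
\begin{equation}\label{eq:quot}
d_m(S)=P_m(K)+\dim W_m\ge P_m(K)+d_m(J).
\end{equation}
We say that mode $m$ \emph{gains} if the inequality is strict. The bounds
\eqref{eq:quot} and $d(S)\ge d(K)$ settle most sizes. Three lemmas cover the
rest.

\begin{lemma}[No gain]\label{lem:gain}
Suppose $K$ has no loose line and no mode gains. If $|J|\le3$, or $J$ is a
quadruple dependent in some mode, then every line of $K$ lies over $J$.
\end{lemma}

\begin{proof}
Let $\ell\in K$ lie over $x\notin J$. By Lemma~\ref{lem:corner}(c), it cannot
be in both a $B$-corner and a $C$-corner. Indeed $J$ would meet both blocks
adjacent to that of $x$, which is impossible for $|J|\le3$; and a quadruple
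would be a $Z_k$, whose pairs are $A$-pairs. So $\ell$ is in an $A$-corner and,
say, a $C$-corner.

The same lemma shows that $J$ is not contained in a $Z_k$. Hence
$a_x\notin A(J)$, and the $A$-corner is a link. By
Lemma~\ref{lem:corner}(b), $J$ meets every $Z_k$. So $J$ consists of a $B$-pair
and a $C$-pair in one row or column. It also contains the other core element
$\bar x$ of the class of $x$.

Since $J$ meets the column of $x$, it lies in the row of $\bar x$. By
Lemma~\ref{lem:corner}(c), its pair in the column of $x$ is a $B$-pair, and the
$C$-corner is straight, over a $C$-pair $\{x,x'\}$. The argument applies
equally to the other line of this corner, so $\bar x'\in J$. But
$\{\bar x,\bar x'\}$ is a second $B$-pair in $J$, a contradiction.
\end{proof}

\begin{lemma}[Hexagons]\label{lem:hex}
If $K$ is a hexagon and $|J|\le5$, then $\sigma(S)\ge2$.
\end{lemma}

\begin{proof}
Put $j=|J|$. For $j\le2$, use $d(K)=18$. For $j=3,4,5$ we have $P=9$ and need
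$\sum_m\dim W_m\ge2j+5$.

In the $A$-cube the directions around $K$ are, say, $1,3,4,1,3,4$. The edges in
direction $1$ are partners over some $x_0$. The others form straight corners
over a $C$-pair $\{x_1,x_2\}$ and a $B$-pair $\{x_3,x_4\}$. The edges in
direction $3$ form a link. So $\dim W_A\ge4$, and $\dim W_A\ge5$ if $j=5$.

The $B$-corners lie over $\{x_0,x_1\}$, $\{x_0,x_2\}$ and $\{x_3,x_4\}$. Their
span projects with rank two to each row. If $J$ is dependent in $B$, it has
four elements in a row, and then $\dim W_B\ge3+2$. If $W_B=B(J)$, then $J$ has
at least two elements in each row. So $\dim W_B\ge4$, and $\dim W_B\ge5$ if
$j=5$. This settles $j=3,5$.

For $j=4$, the equality $\dim W_B=4$ forces two elements in each row and hence
$x_0,x_1,x_2\in J$. Likewise $\dim W_C=4$ forces $x_0,x_3,x_4\in J$. These
cannot both hold.
\end{proof}

\begin{lemma}[Eight lines]\label{lem:eight}
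If $|K|=8$ and $|J|\le3$, then $\sigma(S)\ge2$.
\end{lemma}

\begin{proof}
Each $d_m(K)$ is at least $7$, which settles $|J|\le1$. Note that four partner
pairs are dependent in $A$ only if they lie over a $Z_k$, and then $P_B=P_C=8$.

\emph{Let $|J|=2$.} We must exclude $d_m(S)=7$ in all modes. In that case
Lemma~\ref{lem:lines} makes $K$ a circuit in every mode. Every point of $K$ is
then repeated, so $P\le12$, and Lemma~\ref{lem:points} gives $P_m=4$ for all
$m$. Thus $K$ is not four partner pairs. In particular it is not a block, and
we may assume it meets both rows. Being a circuit, it has a bent $B$-corner.

Since its $C$-points are repeated, $K$ lies over at least two elements of each
row. So the three-space $W_B$ projects with rank at least two to each row. As
$W_B\supseteq B(J)$, both ranks are two, and $W_B$ meets each row space in the
line of a core vector. Hence no $B$-corner is straight. Each projection then
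contains all the $b_x$ of its row that lie under $K$, and a plane contains at
most two. So $K$ is four partner pairs after all, a contradiction.

\emph{Let $|J|=3$.} We need $d(S)\ge24$, and may assume $d_m(S)=7$ for some
$m$. If $P_m\le3$, then $P\ge14$ and $\dim W_m\ge4$, so
$d(S)\ge14+4+3+3$. We may thus assume that each such mode has $P_m=4$ and does
not gain. For $m=A$ there is then no link, so $K$ is four partner pairs over a
$Z_k$ and $P=20$. Let $m=B$. We claim that $J$ contains a $C$-pair and
$P_A\ge6$.

Suppose $J$ lies in a row. Then $K$ consists of four straight $B$-corners in
that row. Their vectors are distinct by Lemma~\ref{lem:lines}(a). By
Lemma~\ref{lem:core}(c), $J$ lies in a block, and these vectors are the
diagonals of its $B$-pair and its $C$-pair. The last two belong to the two
different $B$-pairs of the other block. So $K$ lies over six elements of the
row.

Suppose instead that $J=\{x_1,x_2,x_3\}$, with $x_3$ alone in its row. By
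Lemma~\ref{lem:lines}(a), a dependent set of lines lies over at least four core
elements. So Lemma~\ref{lem:corner}(c) applies: $\{x_1,x_2\}$ is a $C$-pair,
and all bent $B$-corners lie over $J$. Three lines through a $B$-point would
put a $B$-pair in $J$, so $K$ consists of four $B$-corners. At most two are
straight, with the diagonals of $\{x_1,x_2\}$ as vectors. At most two are bent,
using the lines over $x_3$. Hence there are two of each. The straight ones
cover a whole block. The bent ones use both $x_1$ and $x_2$, since each shares
at most one $B$-point with $x_3$. This proves the claim.

Now $d_A(S)\ge9$, and we are done unless also $d_C(S)=7$. In that case $J$
contains a $B$-pair too, so it lies in a block. Then $K$ lies in the row of $J$
and meets both blocks of the column of $J$, which is absurd.
\end{proof}

\begin{proposition}\label{prop:mixed}
If $S\not\subseteq X$ and $2\le|S|\le11$, then $\sigma(S)\ge2$. If
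$S\not\subseteq X$ and $|S|=12$, then $\sigma(S)\ge0$.
\end{proposition}

\begin{proof}
The second assertion follows by applying the first to an eleven-subset. Let $S$
be a smallest counterexample to the first, and put $k=|K|$, $j=|J|$. If $k=1$,
then $\sigma(S)=\sigma(J)+1\ge2$. Two lines alone have $\sigma=2$. Deleting a
loose line does not increase $\sigma$, so there is no loose line. Since there
are no triangles, $k\ge4$.

For $k\ge9$, Lemma~\ref{lem:lines}(b) gives $d(S)\ge24$. Lemmas~\ref{lem:hex}
and \ref{lem:eight} treat hexagons and $k=8$. For the rest,
Lemmas~\ref{lem:lines} and \ref{lem:points} and
Proposition~\ref{prop:coresupports} give the following.
\[
\begin{array}{c|cc|cc|c}
k&d(K)\ge&\text{settles}&P(K)\ge&\text{settles, by \eqref{eq:quot}}&\text{remaining}\\\hline
4&12&j\le1&8&2\le j\le7&\\
5&15&j\le1&9&3\le j\le6&j=2\\
6&17&j\le1&11&3\le j\le5&j=2\\
7&20&j\le2&12&j=4,\ d(J)=12&j=3;\ \ j=4,\ d(J)=11
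\end{array}
\]
In each remaining case \eqref{eq:quot} falls short by at most one. So no mode
gains, and $K$ lies over $J$ by Lemma~\ref{lem:gain}. As $k\le2j$, only
$k=7$, $j=4$ survives, and it suffices to show $P\ge13$.

If $J$ is a $Z_i$, then $P_B=P_C=7$. Otherwise let $J$ lie in a row. Then
$P_A=4$, and the two pairs of $J$ have disjoint $B$-points. The four lines over
an $A$-, $B$- or $C$-pair have $(P_B,P_C)=(4,4)$, $(2,4)$ or $(4,2)$
respectively. One of the eight lines is missing. According as it lies over an
$A$-, $B$- or $C$-pair, $P_B+P_C$ is at least $7+4$, $6+3$ or $5+4$.
\end{proof}

\begin{lemma}[Small sets]\label{lem:small}
Any three factors are independent in modes $B$ and $C$. In every mode, any five
factors have rank at least four.
\end{lemma}

\begin{proof}
Both statements are known for core elements alone and for lines alone. A mixed
dependent triple would make a corner vector parallel to a core vector, which
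Lemma~\ref{lem:corner}(a) excludes. A mixed five-set of rank at most three has
at most three lines. By \eqref{eq:quot} it consists of two core elements and
three concurrent lines, with no gain. But the bent corners of three concurrent
lines involve a link or three different core vectors.
\end{proof}

\section{Uniqueness through eleven terms}\label{sec:unique}

\begin{lemma}[Minimal competitors]\label{lem:competitor}
Let $S$ be a non-rigid family of $n$ terms whose proper subfamilies are rigid.
Let $S'\ne S$ be a shortest decomposition of $T_S$, of length $r\le n$. Then
$E=S\sqcup(-S')$ is primitive, and
\begin{equation}\label{eq:budget}
\gamma(E)+\bigl(d(E)-d(S)\bigr)+(n-r)=1-\sigma(S).
\end{equation}
Each side of a node of $E$ has equally many terms from $S$ and from $-S'$.
\end{lemma}

\begin{proof}
Suppose $E$ splits into two zero sums. Each meets $S$, since $S'$ is shortest.
Rigidity of the two parts of $S$ and $r\le n$ then give $S'=S$. So $E$ is
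primitive, and \eqref{eq:budget} is the definition of $\gamma$.

Both sides of a node meet $S$, again since $S'$ is shortest. Let a side $U$
have $n_U$ terms from $S$ and $r_U$ from $-S'$. Then $T_{U\cap S}$ has a
decomposition of length $r_U+1$. If $n_U>r_U$, rigidity identifies it with
$U\cap S$. This gives a cancelling pair in $E$ or $|U|=1$, both impossible. So
$n_U\le r_U$ on both sides, and $r\le n$ forces equality.
\end{proof}

\begin{theorem}\label{thm:eleven}
$\srho(D_s)\ge11$ for every $s\ne0$.
\end{theorem}

\begin{proof}
Let $S$ be a minimal non-rigid subfamily with $n\le11$, and form $E$ as above.
By \eqref{eq:budget} and Propositions~\ref{prop:coresupports} and
\ref{prop:mixed}, we have $S\subseteq X$, $n\ge10$ and $\gamma(E)=0$, and all
nullities of $S$ are at least three.

For a side $U$ of a node, Lemma~\ref{lem:cut} gives $d(U)=|U|+2$. Hence
$\sigma(U\cap S)\le2$. The smaller side has at most five terms of $S$, and so
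at most two by Proposition~\ref{prop:coresupports}(a).

Choose pairwise disjoint smaller sides, possibly none, and replace each by its
sum. Do this so that the resulting family $E_0$ is as small as possible. By
Lemma~\ref{lem:cut}, $E_0$ is primitive of excess zero. It has no node: one
would expand to a node of $E$, whose smaller side would allow a further
reduction.

Take a circuit $\Gamma\subseteq S$ in any mode. It has at least four elements.
Group the terms of its linear relation by the member of $E_0$ they belong to.
Each group has at most two terms, so its sum is nonzero. By
Lemma~\ref{lem:cut}, that sum is a multiple of the factor of that member. Thus
the span of $\Gamma$ contains a dependent set of factors of $E_0$.
Consequently, \emph{if $E_0$ is uniform in a mode, the span of every circuit of
$S$ in that mode contains the span of $E_0$.}

Suppose $d_A(E_0)=1$. Any two groups are then already dependent. So every
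$A$-circuit of $S$ is a $Z_k$ whose span contains $A(E_0)$. There is at most
one such $Z_k$, contradicting $\nu_A\ge3$.

Hence $d_A(E_0)\ge2$. Then $E_0$ is uniform in mode $B$ or $C$, either because
one of these spans is a line or by Theorem~\ref{thm:equality}. Say it is $B$,
so that the spans of all $B$-circuits of $S$ share a nonzero vector. Then only
one row of $S$ is dependent, and it has at least seven elements because
$\nu_B\ge3$. In the coordinates of Lemma~\ref{lem:core}, let $E_1$ be the
missing element, if there is one. The six hyperplanes $(E_1\pm E_j)^\perp$ are
spanned by circuits of $S$. Their intersection is zero, a contradiction.
\end{proof}

\section{Border rank through eight and rank through twelve}\label{sec:rank}

\begin{lemma}[Small nullity]\label{lem:loss}
Take at most nine terms of $D_s$ and distinguish any mode. In another mode,
nullity one gives loss zero, and nullity two gives loss at most one. In the
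second case let $W$ be the support of the relation space. The loss is zero if
the distinguished factors of $W$ have rank at least five and any three of them
are independent.
\end{lemma}

\begin{proof}
Write $a_i$ for the distinguished factors. By Section~\ref{sec:spans}, subsets
of size two to nine have $\sigma\ge2$. So the $a_i$ are pairwise independent,
and they have rank at least $2+\nu$ on a subset of nullity $\nu\ge1$ in the
other mode. This settles nullity one.

Let the nullity be two. Then $|W|\ge6$ by Lemma~\ref{lem:small}. Divide $W$
into groups with parallel $\kappa_i$. The complement of a group $G$ supports a
relation, so its $a_i$ have rank at least three. For generic $\pi$, the tensors
$\pi a_i\ot\kappa_i$ therefore span at least
$3+\min(3,\rank\{a_i:i\in G\})$ dimensions.

This gives loss at most one unless all groups are singletons. In that case take
independent $a_1,\dots,a_4$ and a fifth term of $W$, labelled so that
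$a_5\notin\spn(a_1,a_2)$. Choose $\pi$ with $\pi a_1=\pi a_2=e_1$,
$\pi a_3=e_2$, $\pi a_4=e_3$ and $\pi a_5\notin\bbC e_1$. The five tensors are
independent. Indeed, modulo $e_1$ the only rank-one combinations of the third
and fourth are their multiples.

For the last assertion, a group of size three already gives loss zero. So
assume all groups have size at most two. Take independent $a_1,\dots,a_5$ and a
sixth term of $W$. If $a_6$ is a combination of them, it involves at least
three. We may therefore label them so that $a_6\notin\spn(a_1,\dots,a_4)$ and
none of $\{1,2\},\{3,4\},\{5,6\}$ is a group. Send $a_1,a_2$ to $e_1$, send
$a_3,a_4$ to $e_2$, and send $a_5,a_6$ outside $\spn(e_1,e_2)$. The six tensors
are independent.
\end{proof}

\begin{theorem}\label{thm:border}
$\bar\rho(D_s)\ge8$ for every $s\ne0$.
\end{theorem}

\begin{proof}
By subadditivity it suffices to treat $|S|=8$. The nullities sum to at most
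six. Suppose one is zero, say $\nu_A$. The products $b_i\ot c_i$ are
independent, since otherwise $S$ could be shortened. So a flattening of $T_S$
has rank eight.

Otherwise distinguish a mode of largest nullity. Lemmas~\ref{lem:loss} and
\ref{lem:koszul} finish the proof unless all three nullities are two. In that
case let $W$ support the relations in mode $B$. If $d_C(W)\ge5$, distinguish
$C$. If not, then $|W|=6$ and $d_B(W)=d_C(W)=4$. So $W$ is independent in $A$,
and we distinguish $A$. Either way $L_B=0$, and the other loss is at most one.
\end{proof}

\begin{theorem}\label{thm:twelve}
$\rho(D_s)\ge12$ for every $s\ne0$.
\end{theorem}

\begin{proof}
Suppose $|S|=12$ and $\rank T_S\le11$. By Theorem~\ref{thm:eleven},
Lemma~\ref{lem:competitor} applies, and $E$ has no node because $r<n$.

If $\sigma(S)\ge0$, then \eqref{eq:budget} gives $\gamma(E)=0$ and
$d(E)=d(S)=24$. By Theorem~\ref{thm:equality}, $S$ is uniform in all modes.
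Some $d_m$ is at most $8$. In such a mode, a functional that is nonzero on the
span is nonzero on at least five factors. If $S$ contains a line, a point
functional contradicts this. If $S\subseteq X$, use mode $A$ and the functional
of a $Z_k$ meeting $S$.

There remain the two exceptions of Proposition~\ref{prop:coresupports}(c). We
show that both losses vanish, so that Lemma~\ref{lem:koszul} applies. Losses
add over a direct sum of relation spaces with disjoint supports.

If $S=X\setminus Z_k$, distinguish $A$. Each row and column has six elements,
independent in $A$ and of nullity two in $B$ or $C$. Lemma~\ref{lem:loss} gives
$L_B=L_C=0$.

If $S$ is a row together with a quadruple $\Gamma$, distinguish $B$. Each column
has six elements, independent in $B$, so $L_C=0$ as before. Split the full row
into dependent quadruples $H,H'$ of the kind opposite to $\Gamma$. Some $\pi$
sends the second factors of $\Gamma,H,H'$ to nonzero vectors on the three
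coordinate axes respectively. Any two of these sets together are independent in
$A$. Indeed $H\cup H'$ is a row, and the other unions meet the $Z_k$ in
$3,3,1,1$ elements, so \eqref{eq:rankA} applies. Thus the $\kappa_i$ of each set
span the dual of the relation space, and $L_A=0$.
\end{proof}

\section{Sharpness of the strong radius}\label{sec:sharp}

The use of three blocks and the shears below come from \cite[\S8]{Ag}. A
diagonal rescaling makes the identity visible.

\begin{proposition}\label{prop:sharp}
For every $s\ne0$, the twelve core terms outside the block $(-,-)$ are not
rigid.
\end{proposition}

\begin{proof}
Write $y_\alpha$ for $b_x$ in row $+$, and $z_\alpha$ for $c_x$ in column $+$.
Put $h=w_1+w_2$, $h'=w_1-w_2$, and $\zeta_{ij}=\zeta_i\ot\zeta_j$, where
\[
(\zeta_1,\zeta_2,\zeta_3,\zeta_4)=(e_1+e_3,\ e_2+e_4,\ e_1-e_3,\ e_2-e_4).
\]
Expanding the sum $T$ of the four core terms of block $(+,+)$ gives
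\[
-8T=h\ot(\zeta_{11}-\zeta_{23}-\zeta_{34}+\zeta_{42})
   +h'\ot(\zeta_{13}-\zeta_{21}-\zeta_{32}+\zeta_{44})+N .
\]
Here $N$ involves only $\eta_1,\eta_2$ and the $\zeta_{ij}$ with $(i,j)$ in
$\{1,2\}\times\{2,4\}$ or $\{3,4\}\times\{1,3\}$.

Multiply $h$ by $2$ and $h'$ by $\frac12$. Multiply $\zeta_1,\zeta_2$ by $2$ in
the second mode, and $\zeta_2,\zeta_4$ by $\frac12$ in the third. The image
$T'$ is again a sum of four product tensors. Exactly four coefficients change,
those of
\[
h\ot\zeta_{11},\qquad h\ot\zeta_{23},\qquad h'\ot\zeta_{32},\qquad h'\ot\zeta_{44}.
\]

Match each $x$ in block $(+,-)$ with the $x'$ in block $(-,+)$ of the other
direction and the same sign $\eps$. By \eqref{eq:A}, these four monomials are
multiples of the four tensors $(a_x-a_{x'})\ot b_x\ot c_{x'}$. Let $\mu\ne0$ be
the coefficient of one of them in $T-T'$. Adding it to the terms of $x$ and
$x'$ gives
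\[
-a_x\ot b_x\ot(c_x-\mu c_{x'})-a_{x'}\ot(b_{x'}+\mu b_x)\ot c_{x'} .
\]
Together with $T'$ we obtain twelve terms with the original sum. This
decomposition is new, since $c_x-\mu c_{x'}$ has components in both columns.
\end{proof}

This completes the proof of Theorem~\ref{thm:main} for $D_s$.

\section{Identification of the Li--Wang--Hu decomposition}\label{sec:ident}

The decomposition $D(2)$ has sixteen terms with factor matrices of rank two.
Index them by $X$ as follows, using the numbering of \cite{DPS,Ag}.
\[
\begin{array}{c|cccccccc}
&(1,+)&(1,-)&(2,+)&(2,-)&(3,+)&(3,-)&(4,+)&(4,-)\\\hline
\text{row }+&4&40&17&34&22&19&12&32\\
\text{row }-&35&9&25&28&15&38&44&48
\end{array}
\]
We quote four properties of the factor matrices.
\begin{itemize}
\item[(H1)] The first factors of the core are nonzero multiples of the $a_x$.
They do not depend on $t$ \cite[\S8]{Ag}, so they are those of
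\cite[\S4]{DPS}.
\item[(H2)] Each is a combination of the first factors of two other terms, and
these pairs partition the other $32$ terms \cite[\S4.1]{Ag}.
\item[(H3)] In each mode the core spans eight dimensions. In the quotient, the
other factors are nonzero multiples of eight basis vectors, four for each
\cite[\S7]{Ag}.
\item[(H4)] Each block has rank four in every mode. Each row has rank four in
$B$, and each column in $C$ \cite[\S4.2]{Ag}.
\end{itemize}

\begin{proposition}\label{prop:ident}
A $48$-term decomposition of $M$ with properties \textup{(H1)--(H4)} equals
$D_s$ for some $s\ne0$ and some basis $f_1,\dots,f_4$.
\end{proposition}

\begin{proof}
\emph{Common factors.} By (H3), each mode has eight functionals, each nonzero
on one group of four terms. Contracting $M$ with a matrix of rank $i$ gives a
matrix of rank $4i$. So these functionals have rank one. Comparing the two sides
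of the contraction shows that the first factors of a $B$-group are
$u_1\ot v,\dots,u_4\ot v$ with independent $u_i$, and that its third factors
share a right factor $r'$. The other groups behave symmetrically. In particular
the first factors of a $C$-group share a left factor.

\emph{First factors.} By (H2), each rank-two matrix $a_x$ is now split as
$u\ot v+u'\ot v'$, and each right factor is used for four different $x$. The
right factor spaces of the $a_x$ are the eight planes $\spn(e_i,e_j)$ and
$\spn(o_i,o_j)$ with $ij\in\{12,34,13,24\}$. Each occurs twice. Up to scale,
only the $v_q$ and the $y_\alpha$ lie in two of them, and no vector lies in
three. So only these vectors are used, and a used vector is used for all four
$x$ whose plane contains it. The same holds on the left, with the $u_p$ and
$z_\alpha$.

Let $(\alpha,q,p)$ and $(\alpha,q',p')$ lie over $x$. Reducing $a_x$ modulo
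$v_q$, or modulo $u_{p'}$, shows that $v_q$ is used if and only if $u_{p'}$ is.
The pairs $(q,p')$ are all pairs of vertices at distance three, and they form a
connected graph. So either all $u_p,v_q$ are used or none is. If none is, the
terms numbered $4$ and $28$ both split off a multiple of
$(e_1+e_2)\ot(e_3+e_4)$. This contradicts independence within a $B$-group.
Hence the other $32$ first factors are multiples of the $a_\ell$, and the groups
are the points.

Contraction with $z_\alpha\ot y_\alpha$ now shows that these $32$ terms have the
form of Section~\ref{sec:family}, for some vectors $r_p,r'_q$ that are dual
bases, up to scale, on each class. In particular they satisfy
\eqref{eq:pattern}.

\emph{Row spaces.} Take a straight $B$-corner at $q$, say in directions $1,2$.
Put $\alpha=(3,q_3)$, $\alpha'=(4,-q_4)$ and $p=(-q_1,-q_2,-q_3,q_4)$. Contract
the decomposition with $z_\alpha\ot y_{\alpha'}$ in mode $A$, and with
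$u_p\ot r$ in mode $C$ for a generic $r$. The contraction of $M$ is zero because
$\ip{u_p}{z_\alpha}=0$. By \eqref{eq:pattern}, only the two lines of the corner
survive.

The first functional is nonzero on just two lines of the other row, and they
are partners in direction $4$. So the component of the corner vector in that
row is a multiple of one core factor in direction $4$. Exchanging $3$ and $4$
makes it a multiple of a different factor of the same block. By (H4) it
vanishes. Thus the span of each core row contains the vectors of the straight
$B$-corners in that row. The same argument applies to columns.

\emph{The parameter.} The sixteen $b_\ell$ of a row therefore span at most
$8+4$ dimensions. They span $\bbC^4\ot\spn\{r_p\}$, so the four $r_p$ of the
row are dependent. By \eqref{eq:pattern}, any three of them are independent, as
are any three $r'_q$ of a column. After rescaling, we may write
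$r_p=-p_3f_1+p_1f_2+f_3$ in row $+$ and $r_p=p_1f_1'+p_3f_2'+f_4$ in row $-$.

By \eqref{eq:pattern}, the $r'_q$ of column $+$ annihilate $f_2$ and $f_2'$.
Those of column $-$ annihilate $f_1$ and $f_1'$. Rescaling row $-$ gives
$f_1'=f_1$ and $f_2'=sf_2$ with $s\ne0$. The $f_i$ form a basis because the
$r_p$ span. Each $r'_q$ is determined up to scale by its zeros. So the $32$
terms are those of $D_s$.

\emph{The core.} By Proposition~\ref{prop:identity}, the two cores have the
same sum. They also have the same row and column spaces, since the straight
corners span these. So their four block sums agree. Each block of $D_s$ is
rigid, and hence the cores agree term by term.
\end{proof}

Thus $D(2)$ is one of the $D_s$, and Theorem~\ref{thm:main} is proved.

\section{Consequences}

\begin{corollary}
Let $D=D_s$ with $s\ne0$, or $D=D(2)$. A complex decomposition of $M$ with
fewer than $48$ terms omits at least thirteen summands of $D$. A different one
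with $48$ terms omits at least twelve, and twelve is attained.
\end{corollary}

\begin{proof}
Cancel the common summands and apply Theorems~\ref{thm:twelve} and
\ref{thm:eleven}. Proposition~\ref{prop:sharp} gives the example.
\end{proof}

\section{Data and verification}

No program accompanies this article. The arithmetic needed for $D_s$ is the
inspection of \eqref{eq:pattern}, the identities \eqref{eq:A}, and the
expansion in Proposition~\ref{prop:sharp}. Properties (H1)--(H4) of $D(2)$ are
quoted, not recomputed. Proposition~\ref{prop:ident} takes the place of an
entrywise comparison with \cite[Appendix~A]{LWH}. Since \cite{Ag} records (H3)
only at $t=2$, we assert the identification with the Li--Wang--Hu curve only at
that parameter.

\end{document}
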